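# A sharp threshold for minimizing the sample set quantile without losing to uniform sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An initial design for black-box optimization can exploit a clustering of the solution space by spending more of its $N$ evaluations in promising groups. This article determines how far it can do so while its $r$th best value remains stochastically no worse than under uniform sampling, whatever the objective function. The groups have known sizes and are sampled independently; their distributions are arbitrary. A simple comparison-based rule dominates uniform sampling at every budget. Stronger exploitation is measured on a scale of targets, indexed by the fraction $\gamma$ of the budget that follows the best solutions. Fix the group sizes and let $r/N\to\alpha\in(0,1)$. A design can reach the target $\gamma$ on every instance, while dominating $N-o(N)$ uniform samples on every instance, if and only if a strong data processing inequality holds. For two equal groups the condition is $\gamma\le\sqrt\alpha$. An explicit algorithm reaches the threshold and dominates $N-O(\log N)$ uniform samples. For continuous instances with a regular lower tail, the best gain on each individual instance is also found, to first order as $\alpha\to0$.

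**KEYWORDS** Budget allocation; quantile minimization; initial designs; stochastic dominance

## 1. Introduction

Population-based optimizers usually start from points spread over the feasible domain. Uniform sampling ignores the values it observes, but its performance is guaranteed on every objective function. Hendrix and Lančinskas (2015) therefore propose it as the minimum benchmark for stochastic search.

Lin, Matta and Du (2021) ask an initial design to do more with the same budget. They cluster the solutions into groups and allocate evaluations adaptively, aiming to minimize the $r$th best value in the sample set. Their asymptotic analysis has the allocation concentrate on the best group when the groups are normal with distinct quantiles, and become balanced when all means and variances coincide. For other clusterings, their evidence of robustness is numerical.

The problem studied here is whether exploitation can be robust to *every* clustering, including a misleading one. A design is called safe if its $r$th best value is stochastically no worse than that of uniform sampling with essentially the same budget, on every instance. We show that safe exploitation is possible and find its limit.

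Two lines of work are closest. The first compares sampling schemes on all instances at once. For the single best value, stratified sampling dominates independent sampling (Zhigljavsky, 1991; Goldstein *et al.*, 2011). Such schemes are non-adaptive and leave the limiting quantile unchanged when $r$ is proportional to $N$. Imbens *et al.* (2025) show that adaptive elimination beats equal allocation in error exponent when there are at least three Gaussian arms. Their goal is to identify the best arm, rather than to collect good samples.

The second line concerns bandits. Cassel *et al.* (2018) bound the regret for functionals of the pooled sample, including quantiles, under regularity conditions. Nishihara *et al.* (2016) show that no policy can match the best arm on every instance when only the best value counts. Conservative bandits (Wu *et al.*, 2016) protect the cumulative reward of a baseline with high probability. Fan and Glynn (2021) and Simchi-Levi *et al.* (2022) show that very small expected regret forces heavy regret tails. These results do not determine how much exploitation is compatible with dominating uniform sampling.

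The contributions are as follows. Asymptotic statements fix the group sizes and let $r/N\to\alpha\in(0,1)$.

1. A parameter-free rule dominates uniform sampling at the same finite budget on every instance (Theorem 1).
2. On continuous instances, every safe design obeys an entropy inequality that limits the imbalance of its allocation (Theorem 3). In particular, a design that concentrates on one group is not safe.
3. On a scale of targets running from uniform sampling to the best group, the safely attainable range is determined exactly. An explicit algorithm attains its endpoint (Theorems 2 and 4).
4. For continuous instances with a regular lower tail, the best safe gain is determined instance by instance, to first order in small $\alpha$ (Theorem 5).

Several ingredients are classical. At a fixed threshold, the first rule reduces to play-the-winner sampling (Robbins, 1952; Zelen, 1969). Expanding the best unexpanded point is the mechanism of invasion percolation (Wilkinson and Willemsen, 1983). Steering the sampling by the best points is the idea of the cross-entropy method (Rubinstein, 1999). Strong data processing inequalities and their link with hypercontractivity go back to Ahlswede and Gács (1976).

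Section 2 formulates the problem. Section 3 presents the policies and their limits. Section 4 evaluates the formulas on an example, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Notation and problem description

The domain is partitioned into $K\ge2$ groups. A uniformly sampled solution belongs to group $k$ with known probability $\pi_k>0$. A policy chooses $N$ groups sequentially, possibly at random, and evaluates one solution from each chosen group.

**Assumption 1.** *The sampled objective values are independent, and those from group $k$ have a common unknown cdf $F_k$.*

This assumption holds throughout. An *instance* is any tuple $(F_1,\dots,F_K)$, and it is *continuous* if every $F_k$ is. The main notation is listed below.

| Symbol | Meaning |
|---|---|
| $r$, $R$ | number of good solutions required, and $R=r-1$ |
| $Q$ | the $r$th smallest sampled value |
| $\bar F$ | $\sum_k\pi_kF_k$, the cdf under uniform sampling |
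| $B_n(\beta)$ | $P(\mathrm{Bin}(n,\beta)\le R)$ |
| $D$, $\mathrm{kl}$ | relative entropy of probability vectors and of Bernoulli parameters |
| $\pi_{\min}$ | $\min_k\pi_k$ |

For a fixed threshold $t$, a value at most $t$ is a *hit* and any other value is a *miss*. We write $p_k=F_k(t)$ and $\beta=\bar F(t)$. The $r$th best of $n$ uniform samples exceeds $t$ with probability $B_n(\beta)$.

**Definition 1.** *For an integer $0\le L\le N-r$, a policy is $L$-safe if*
$$P(Q>t)\le B_{N-L}(\bar F(t))\quad\text{for every instance and every }t. \tag{1}$$
*A sequence of policies, with $\pi$ fixed, $N\to\infty$ and $r/N\to\alpha\in(0,1)$, is safe if it is $L$-safe with $L=o(N)$.*

Condition (1) implies that $E(Q)$, the objective of Lin *et al.* (2021), is no larger than for $N-L$ uniform samples whenever the expectations exist. For comparison-based policies the two requirements are equivalent. Indeed, one can transform the values by $x\mapsto 1\{x>t\}+\epsilon\arctan x$ and let $\epsilon\to0$.

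To measure exploitation, let $w$ be the groups' shares of the budget and $\sigma$ their shares of the good solutions. Suppose that a fraction $\gamma\in[0,1)$ of the budget follows the good solutions, so that $w=(1-\gamma)\pi+\gamma\sigma$. In a large sample with quantile $t$, we also have $\alpha\sigma_k=w_kF_k(t)$. Eliminating $w$ and $\sigma$ leads to the target
$$\tau_\gamma=\inf\Big\{t:\ \sum_k\pi_k\frac{F_k(t)-\alpha}{(\alpha-\gamma F_k(t))^+}>0\Big\}, \tag{2}$$
where a term with zero denominator is $+\infty$. A sequence *attains* $\tau_\gamma$ on an instance if $P(Q\le t)\to1$ for every $t>\tau_\gamma$. Its allocation need not have the form above.

Each term in (2) is nondecreasing in $t$. After multiplication by $1-\gamma$, it is also nondecreasing in $\gamma$. Hence $\tau_\gamma$ is nonincreasing in $\gamma$. It starts at the uniform sampling quantile $\inf\{t:\bar F(t)>\alpha\}$. As $\gamma\uparrow1$, it tends to $\inf\{t:\max_kF_k(t)>\alpha\}$, the best group quantile sought by Lin *et al.*

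Call $(\alpha,\gamma)$ *admissible* if
$$D\big((1-\gamma)\pi+\gamma\sigma\,\|\,\pi\big)\le\alpha D(\sigma\|\pi)\quad\text{for every probability vector }\sigma. \tag{3}$$
This is the strong data processing inequality for the channel that keeps a label with probability $\gamma$ and otherwise redraws it from $\pi$.

**Proposition 1.** *For $\alpha\in(0,1)$, the admissible values of $\gamma$ form an interval $[0,\gamma^*]$, where*
$$\max\{\alpha,\sqrt{\alpha\pi_{\min}}\}<\gamma^*\le\sqrt\alpha .$$
*For two equal groups, $\gamma^*=\sqrt\alpha$. If $\gamma^*<\gamma<1$, there are a group $b$ and $x\in(\pi_b,1)$ such that*
$$\mathrm{kl}\big(\pi_b+\gamma(x-\pi_b),\pi_b\big)>\alpha\,\mathrm{kl}(x,\pi_b). \tag{4}$$

Thus $\gamma^*$ can be computed from one-dimensional problems. For equal groups this reduction is due to Gu and Polyanskiy (2020). A short proof for general $\pi$ is in Appendix A.

## 3. Safe budget allocation for quantile minimization

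### 3.1. A policy that is exactly safe

The *basic rule* first samples $N-R$ solutions uniformly. It then repeats the following step $R$ times: mark the best unmarked solution, and sample one new solution from its group. Ties are broken by sampling order.

**Theorem 1.** *For all $1\le r\le N$, the basic rule is $0$-safe. Inequality (1) is strict whenever $r\ge2$ and $F_1(t),\dots,F_K(t)$ are not all equal.*

**Proof of Theorem 1.** Each initial solution starts a chain in its group. Marking the last member of a chain appends a new member. Extend all chains indefinitely, and let $V_i$ count the hits before the first miss in chain $i$.

The rule marks a hit whenever an unmarked hit exists. If $Q>t$, the unmarked hits must run out within $R$ steps. When this first happens, every chain ends at its first miss, so $\sum_iV_i\le R$.

The $V_i$ are independent, and Jensen's inequality gives
$$P(V_i\ge j)=\sum_k\pi_kp_k^j\ge\beta^j .$$
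Hence $\sum_iV_i$ stochastically dominates the number of hits before the $(N-R)$th miss in Bernoulli($\beta$) trials. That number is at most $R$ with probability $B_N(\beta)$.

If $r\ge2$ and the $p_k$ differ, Jensen's inequality is strict at $j=r$. The other chains contribute zero with positive probability, so the final inequality is strict. □

### 3.2. Stronger exploitation

Algorithm 1 gives each marked solution $c>1$ new evaluations and stratifies the first stage. The parameter $c$ need not be an integer.

**Algorithm 1**

1. Set $M=N-K+1$, $A=M-cR$, and $e_k=0$ for all $k$.
2. Sample $\lceil\pi_kA\rceil$ solutions from each group $k$.
3. Repeat $R$ times:
   - Mark the best unmarked solution, and let $k$ be its group.
   - Increase $e_k$ by one.
   - Sample from group $k$ until it has $\lceil\pi_kA+ce_k\rceil$ solutions.
4. Spend any remaining budget uniformly.

Steps 2 and 3 use fewer than $M+K$ evaluations, so the budget is respected. Put $\alpha_0=R/M$ and $\gamma_0=c\alpha_0$.

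**Theorem 2.** *Let $r\ge2$, $c>1$ and $A>1$. Algorithm 1 has the following properties for every instance and threshold.*

*(a) If $(\alpha_0,\gamma_0)$ is admissible and $\beta\ge\alpha_0$, then $P(Q>t)\le e^{-M\,\mathrm{kl}(\alpha_0,\beta)}$.*

*(b) If an integer $N'\in[r,M-1]$ satisfies*
$$\binom{N'}{R}\Big(\frac c{c-1}\Big)^{M-1-N'}\ge\alpha_0^{-R}(1-\alpha_0)^{R-M}, \tag{5}$$
*then $P(Q>t)\le B_{N'}(\min\{\beta,1/c\})$.*

*(c) If $(\alpha_0,\gamma_0)$ is admissible and $N'$ is as in (b), the algorithm is $(N-N')$-safe.*

Part (a) is exactly the Chernoff bound for $M$ uniform samples. To prove it, we locate the moment when the algorithm runs out of hits, bound the entropy cost of reaching that state, and convert the cost into a supermartingale.

Let $S_k(n)$ count the hits among the first $n$ values from group $k$. With $\min\emptyset=\infty$, define
$$Z_k=\min\{j\in\mathbb Z_{\ge0}:S_k(\lceil\pi_kA+cj\rceil)\le j\},\qquad Z=\sum_kZ_k .$$
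The algorithm *stalls* the first time that Step 2, or a round of Step 3, ends with no unmarked hit.

**Lemma 1.** *If $Q>t$, the algorithm stalls. At the stall, $e_k=Z_k$ and group $k$ has exactly $Z_k$ hits. In particular, $Z\le R$.*

**Proof of Lemma 1.** Only hits are marked before the stall. Without a stall there would be $R$ marked hits and an unmarked one, giving $Q\le t$. Up to the stall $e_k\le Z_k$, because a group with $e_k=Z_k$ has no unmarked hit. At the stall group $k$ has exactly $e_k$ hits, so $e_k\ge Z_k$. □

For $p\in(0,1)^K$, let $\sigma^p_k=\pi_kp_k/\beta$ and $v^p_k=\pi_k(1-p_k)/(1-\beta)$. These are the group shares of hits and misses under uniform sampling.

**Lemma 2.** *Let $w=a\sigma+(1-a)v$, where $\sigma,v$ are probability vectors and $0\le a<1$. Put $q_k=a\sigma_k/w_k$, omitting groups with $w_k=0$. Then*
$$\sum_kw_k\mathrm{kl}(q_k,p_k)=\mathrm{kl}(a,\beta)+aD(\sigma\|\sigma^p)+(1-a)D(v\|v^p)-D(w\|\pi). \tag{6}$$
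*If also $a\le\beta$, $w=(1-\gamma)\pi+\gamma\sigma$, and $(a,\gamma)$ is admissible, this quantity is at least $\mathrm{kl}(a,\beta)$.*

**Proof of Lemma 2.** Identity (6) is the chain rule for the pair (group, hit indicator), applied in both orders.

If $\sum_kw_kp_k\ge\beta$, convexity bounds the left side below by $\mathrm{kl}(a,\sum_kw_kp_k)\ge\mathrm{kl}(a,\beta)$. Otherwise $\sum_k\sigma_kp_k<\beta$, and Jensen's inequality gives
$$D(\sigma\|\sigma^p)=D(\sigma\|\pi)-\sum_k\sigma_k\log(p_k/\beta)\ge D(\sigma\|\pi). \tag{7}$$
Now apply (3) in (6). □

**Proof of Theorem 2(a).** The case $\beta=\alpha_0$ is trivial. We may assume $0<p_k<1$, since perturbing each $F_k$ by $\epsilon$ in total variation changes $P(Q>t)$ by at most $N\epsilon$.

For a probability vector $\sigma$, set
$$w=(1-\gamma_0)\pi+\gamma_0\sigma,\qquad q_k=\alpha_0\sigma_k/w_k<1/c,\qquad p_k'=\max\{p_k,q_k\}.$$
Choose $\sigma$ to minimize $C=\sum_kw_k\mathrm{kl}(q_k,p'_k)$. Lemma 2, applied to $p'$, gives $C\ge\mathrm{kl}(\alpha_0,\beta)$.

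Put $x_k=(1-p_k')/(1-q_k)$ and $z_k=x_kq_k/p_k'$. Both are at most one, and $x_k=1-p_k+p_kz_k$. For $\sigma_k>0$, the $k$th term of $C$ equals
$$\alpha_0\sigma_k\log z_k-w_k\log x_k=\max_{0<z\le1}\{\alpha_0\sigma_k\log z-w_k\log(1-p_k+p_kz)\}.$$
Its derivative in $\sigma_k$ is $\alpha_0\log(z_k/x_k^c)$, which tends to $-\infty$ as $\sigma_k\downarrow0$. The minimizer is therefore interior, and $z_k=\zeta x_k^c$ for a common $\zeta>0$. Consequently,
$$e^{MC}=\zeta^R\prod_kx_k^{-\pi_kA}.$$

Let $b$ maximize $z_k$, and hence also $x_k$. We claim that
$$1-p_k+p_kz_b\le x_b\quad\text{for all }k. \tag{8}$$
This is clear if $z_b=1$. Otherwise $g(z)=z/(1-p_b+p_bz)^c$ increases on $(0,z_b]$, because $zg'(z)/g(z)\ge1-cq_b>0$ there. If $p_k<p_b$, we would have $\zeta=z_k/x_k^c<g(z_k)\le g(z_b)=\zeta$. Hence $p_k\ge p_b$, which proves (8).

Assign a factor to each evaluation, with $I$ its hit indicator. Until the stall, an evaluation from group $k$ has factor $z_k^I/x_k$. After the stall, every evaluation has factor $z_b^I/x_b$. By (8), the running product is a nonnegative supermartingale. Its final value $W$ therefore satisfies $E(W)\le1$.

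On $\{Q>t\}$, Lemma 1 applies and at most $R-Z$ hits follow the stall. Since $x_k\le x_b\le1$ and $M=A+cR\le N$,
$$
\begin{aligned}
W&\ge z_b^{R-Z}x_b^{-N}\prod_kz_k^{Z_k}(x_b/x_k)^{\lceil\pi_kA+cZ_k\rceil}\\
&\ge(z_b/x_b^c)^{R-Z}\prod_k(z_k/x_k^c)^{Z_k}x_k^{-\pi_kA}=e^{MC}.
\end{aligned}
$$
Markov's inequality proves (a). □

Parts (b) and (c) rest on a compound Poisson comparison and are proved in Appendix A.

### 3.3. The limit of safe exploitation

For any policy, let $\hat w$ be the realized budget shares and $\hat\sigma$ the group shares of the $R$ best solutions.

**Theorem 3.** *Let $r\ge2$. On every continuous instance, every $L$-safe policy satisfies*
$$N\,D(\hat w\|\pi)\le R\,D(\hat\sigma\|\pi)+\Delta$$
*with probability at least $1-2/N$, where*
$$\Delta=(L+1)\log\frac{2eN}{\pi_{\min}(L+1)}+(2K+4)\log(N+1)+\log K .$$

The idea is that any history with exactly $R$ hits is also a possible failure on an instance where hits are almost certain. Safety on that instance limits the probability of the history on the original one.

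**Proof of Theorem 3.** Fix $t$ and counts $0\le s_k\le n_k$ with $\sum_kn_k=N$ and $\sum_ks_k=R$. Let $\mathcal E$ be the event that every group $k$ receives $n_k$ evaluations and yields $s_k$ hits. Put $w=n/N$, $\sigma=s/R$ and $v=(n-s)/(N-R)$.

Keep each group's conditional laws of hits and misses fixed, choosing undefined ones arbitrarily, and vary the hit probabilities. Summing over sequences of groups and hit indicators gives
$$P_p(\mathcal E)=H\prod_kp_k^{s_k}(1-p_k)^{n_k-s_k}, \tag{9}$$
where $H$ does not depend on $p$.

Take $\epsilon=\pi_{\min}(L+1)/(N+L+1)$ and $p_k=1-\epsilon v_k/\pi_k$. Then $\beta=1-\epsilon$ and $p_k\ge N/(N+L+1)$. With $h$ denoting binary entropy, safety yields
$$He^{-(L+1)}\epsilon^{N-R}e^{(N-R)D(v\|\pi)}\le B_{N-L}(1-\epsilon)\le e^{Nh(R/N)}\epsilon^{N-L-R}.$$
The last step is a union bound over sets of $N-L-R$ misses.

On the original instance, the product in (9) is at most $\exp(-\sum_kn_kh(s_k/n_k))$. Identity (6), with all $p_k=R/N$, reads
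$$Nh(R/N)-\sum_kn_kh(s_k/n_k)-(N-R)D(v\|\pi)=RD(\sigma\|\pi)-ND(w\|\pi).$$
Therefore
$$P(\mathcal E)\le e^{L+1}\epsilon^{-L}\exp\{RD(\sigma\|\pi)-ND(w\|\pi)\}. \tag{10}$$

Finally, cut the line into $KN^3$ intervals of equal mass under $K^{-1}\sum_kF_k$. Each has mass at most $N^{-3}$ under every $F_k$. With probability at least $1-1/N$, no two sampled values share an interval, and then some cut point has exactly $R$ hits. Sum (10) over the cut points and over the at most $(N+1)^{2K}$ count vectors that violate the asserted inequality. By the choice of $\Delta$, the sum is at most $1/N$. □

For a safe sequence, $\Delta=o(N)$. If one group receives a share tending to one, its share of the $R$ best solutions also tends to one, and the inequality fails. Thus *a sequence that concentrates on one group, on even one continuous instance, is not safe*. This covers the limiting behavior stated in Theorem 2 of Lin *et al.* (2021).

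The main result is that Theorems 2 and 3 meet.

**Theorem 4.** *Fix $\pi$, $\alpha\in(0,1)$ and $\gamma\in[0,1)$. A safe sequence attaining $\tau_\gamma$ on every instance exists if and only if $\gamma\le\gamma^*$. More precisely:*

*(a) Algorithm 1 with $c=\gamma^*/\max\{\alpha,\alpha_0\}$ is $O(\log N)$-safe for large $N$ and attains $\tau_{\gamma^*}$ on every instance.*

*(b) For each $\gamma\in(\gamma^*,1)$, there is a continuous instance on which no safe sequence attains $\tau_\gamma$.*

**Proof of Theorem 4.** (a) We have $\gamma_0=\lambda\gamma^*$ with $\lambda=\min\{1,\alpha_0/\alpha\}$. By convexity of $D$, the pair $(\lambda\alpha,\lambda\gamma^*)$ is admissible, and hence so is $(\alpha_0,\gamma_0)$. Also $c\to\gamma^*/\alpha>1$ and $A/N\to1-\gamma^*>0$.

The standard lower bound on $\binom MR$ gives
$$\binom{N'}R\ge\frac{(1-R/N')^{M-N'}}{M+1}\,\alpha_0^{-R}(1-\alpha_0)^{R-M}. \tag{11}$$
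If $N'/N\to1$, then $(1-R/N')c/(c-1)\to(1-\alpha)/(1-\alpha/\gamma^*)>1$. Thus (5) holds with $N'=N-O(\log N)$, and Theorem 2(c) gives safety.

For attainment, suppose more generally that $c\to\gamma/\alpha$ with $\alpha<\gamma<1$, and let $t>\tau_\gamma$. Put
$$\xi_k=\frac{(1-\gamma)\pi_kp_k}{(1-\gamma p_k/\alpha)^+}.$$
For any fixed $0\le\xi<\xi_k$, the law of large numbers gives, uniformly over $j\le\xi N$,
$$S_k(\lceil\pi_kA+cj\rceil)-j=N(1-\gamma)\pi_kp_k-(1-\gamma p_k/\alpha)j+o_P(N).$$
Hence $P(Z_k>\xi N)\to1$. Moreover, $\sum_k\xi_k-\alpha$ equals $\alpha$ times the sum in (2), which is positive. So $P(Z>R)\to1$, and Lemma 1 gives $P(Q\le t)\to1$.

(b) Take $b$ and $x$ from (4), and set
$$u_0=\pi_b+\gamma(x-\pi_b),\qquad q_+=\frac{\alpha x}{u_0},\qquad q_-=\frac{\alpha(1-x)}{1-u_0}.$$
Then $0<q_-<\alpha<q_+<\alpha/\gamma<1$. Let group $b$ be uniform on $[0,1]$. Let every other group spread mass $q_-$ uniformly on $[-1,0]$ and its remaining mass uniformly on $[1,2]$. The sum in (2) crosses zero strictly at $t=q_+$, so $\tau_\gamma=q_+$.

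On any continuous instance and for any policy, the Glivenko–Cantelli theorem gives
$$\alpha\hat\sigma_k=\hat w_kF_k(Q)+o_P(1). \tag{12}$$
Suppose that a safe sequence attains $\tau_\gamma$. Let $(Q_\infty,w,\sigma)$ be a subsequential limit in distribution of $(Q,\hat w,\hat\sigma)$. By (12) and Theorem 3, almost surely
$$Q_\infty\le q_+,\qquad \alpha\sigma_k=w_kF_k(Q_\infty),\qquad D(w\|\pi)\le\alpha D(\sigma\|\pi).$$
Summing the equalities forces $Q_\infty>0$ and $w_bq_++(1-w_b)q_-\ge\alpha$. Hence $w_b\ge u_0$. Also $\sigma_b=s(w_b)$, where $s(u)=1-(1-u)q_-/\alpha\ge u$.

Outside group $b$, the vectors $w$ and $\sigma$ are proportional, and $\alpha(1-\sigma_b)\le1-w_b$. The chain rule therefore gives
$$D(w\|\pi)-\alpha D(\sigma\|\pi)\ge\psi(w_b),\qquad \psi(u)=\mathrm{kl}(u,\pi_b)-\alpha\,\mathrm{kl}(s(u),\pi_b).$$
The function $\psi$ is convex, since $\psi''(u)=(1/u-q_-/s(u))/(1-u)>0$. As $s(u_0)=x$, (4) gives $\psi(u_0)>0\ge\psi(\pi_b)$. Thus $\psi>0$ on $[u_0,1]$, a contradiction. □

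### 3.4. The best safe gain on a given instance

Theorem 4 concerns a common target on all instances. For small $\alpha$, the optimum can also be found on each instance separately.

Define the *speed-up* $G=\alpha/\bar F(Q)$. Uniform sampling needs about $GN$ evaluations to collect $r$ solutions as good as $Q$. Call a continuous instance *regular* if the limits
$$\rho_k=\lim_{\bar F(t)\downarrow0}\frac{\pi_kF_k(t)}{\bar F(t)}$$
exist. The vector $\rho$ describes how the very best solutions are divided among the groups. Put
$$\chi^2=\sum_k\frac{(\rho_k-\pi_k)^2}{\pi_k},\qquad \Gamma=\sqrt{2\chi^2D(\rho\|\pi)}.$$

**Theorem 5.** *Fix $\pi$. There are safe sequences, one for each $\alpha$ and independent of the instance, with the following property. For every regular instance, every $\varepsilon>0$ and all sufficiently small $\alpha$:*

*(a) every safe sequence satisfies $P\big(G\le1+(\Gamma+\varepsilon)\sqrt\alpha\big)\to1$;*

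*(b) the specified sequence satisfies $P\big(G\ge1+(\Gamma-\varepsilon)\sqrt\alpha\big)\to1$.*

Part (a) follows from Theorem 3. For (b), a two-stage design estimates $\rho$ and then uses almost all the imbalance that Theorem 3 allows. The proof is in Appendix A.

## 4. Numerical illustration

### 4.1. A perfectly separating clustering

Let $\alpha=0.05$. Take $K$ equal groups with continuous distributions, one of which lies entirely below the others. By (2), the target $\tau_{\gamma^*}$ corresponds to a speed-up of $1+(K-1)\gamma^*$. By Theorem 3 and (12), no safe sequence asymptotically exceeds $Ku$, where $u>1/K$ solves $\mathrm{kl}(u,1/K)=\alpha\log K$. Table 1 evaluates these limiting formulas; no simulation is involved.

**Table 1.** Approximate limiting speed-ups for $\alpha=0.05$.

| $K$ | $\gamma^*$ | Attained by Algorithm 1 | Upper bound for safe designs |
|---|---|---|---|
| 2 | 0.224 | 1.22 | 1.26 |
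| 4 | 0.210 | 1.63 | 1.68 |
| 10 | 0.181 | 2.63 | 2.70 |

### 4.2. A note on application

The threshold is imposed by rare failures. For any fixed $\gamma\in(\alpha,1)$, the proof of Theorem 4 shows that Algorithm 1 with $c=\gamma/\alpha$ attains $\tau_\gamma$. By Theorem 2(b) and (11), it violates (1), with $L=O(\log N)$, by at most $B_{N'}(1/c)$. This is exponentially small in $N$, uniformly over instances. A user who accepts such a risk can approach the best group quantile. A user who wants no loss in expected quantile on any objective function should keep $\gamma\le\gamma^*$ in Algorithm 1.

## 5. Conclusion

Under independent sampling within groups, an initial design can exploit a clustering while its $r$th best value never loses to uniform sampling in distribution. Asymptotically, the extent of safe exploitation on the scale (2) is determined exactly by inequality (3), and Algorithm 1 reaches it using comparisons alone. The guarantees concern the chosen rank $r$, and do not cover all ranks simultaneously.

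Two questions remain open. One is whether the $O(\log N)$ allowance in Theorem 4 can be removed. The other is the best safe performance on each instance when $\alpha$ is not small.

## Appendix A: Proofs

**Proof of Proposition 1.** The left side of (3) is continuous and nondecreasing in $\gamma$, so the admissible values form a closed interval. With $d=\sigma-\pi$, Taylor's formula gives
$$D(\pi+\gamma d\|\pi)=\gamma^2\int_0^1(1-s)\sum_k\frac{d_k^2}{\pi_k+\gamma sd_k}\,ds .$$
Since $\pi_k+sd_k\le1$, we have $\pi_k+\gamma sd_k\ge(\gamma+(1-\gamma)\pi_{\min})(\pi_k+sd_k)$. Thus (3) holds whenever $\gamma^2\le\alpha(\gamma+(1-\gamma)\pi_{\min})$, which gives both strict lower bounds. Letting $d\to0$ gives $\gamma^*\le\sqrt\alpha$. For two equal groups, equality follows from
$$\mathrm{kl}\Big(\frac{1+x}2,\frac12\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

Now let $\gamma^*<\gamma<1$. With $u_k=\sigma_k/\pi_k$, the left side of (3) minus the right side is $\sum_k\pi_k\varphi(u_k)$, where
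$$\varphi(u)=(1-\gamma+\gamma u)\log(1-\gamma+\gamma u)-\alpha u\log u .$$
Its maximum is positive. Since $\varphi'(0+)=+\infty$, a maximizer is interior and has all $\varphi'(u_k)$ equal.

The sign of $\varphi''(u)$ is that of $\gamma(\gamma-\alpha)u-\alpha(1-\gamma)$, so it changes once, from negative to positive. The $u_k$ are not all equal. They therefore take exactly two values, with $\varphi''>0$ at the larger one. Only one group can take that value, since otherwise separating two such coordinates would increase the sum. Call this group $b$ and put $x=\sigma_b$. This gives (4). □

**Proof of Theorem 2(b) and (c).** For $1/c\le\beta<1$, condition (5) implies
$$B_{N'}(\beta)\ge\binom{N'}R\beta^R(1-\beta)^{N'-R}\ge\frac{e^{-M\mathrm{kl}(\alpha_0,\beta)}}{1-\beta}. \tag{13}$$
Since $\alpha_0<1/c$, part (c) follows from (a), (b) and (13).

For (b), Lemma 1 reduces the task to bounding $P(Z\le R)$. Each $Z_k$ is stochastically nondecreasing in $p_k$, so we may assume $\beta\le1/c$. We may also assume $\beta>0$ and all $p_k<1$, since $B_{N'}(0)=1$ and $p_k=1$ gives $Z_k=\infty$.

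*Step 1: a compound Poisson lower bound.* For $p\in[0,1)$, let $X$ be the negative binomial Lévy process, with
$$P(X(u)=j)=\binom{u+j-1}jp^j(1-p)^u .$$
At integer times, $X(u)$ counts the hits before the $u$th miss in Bernoulli($p$) trials. Define
$$Y(m,p)=\min\{j\in\mathbb Z_{\ge0}:X(m+(c-1)j)\le j\}.$$
For $n\ge j$, there are at most $j$ hits in $n$ trials exactly when $X(n-j)\le j$. We can therefore couple the variables so that $Z_k\ge Y(\pi_kA,p_k)$, independently across groups.

The time $m+(c-1)Y(m,p)$ is the first passage time of $u-(c-1)X(u)$ to level $m$. This process has no upward jumps. By the strong Markov property, $Y(\cdot,p)$ is a compound Poisson process with jumps in $\{1,2,\dots,\infty\}$. Its total jump rate is $-\log(1-p)$, since $P(Y(m,p)=0)=(1-p)^m$.

We use the ballot theorem (Takács, 1967). If $V$ has exchangeable increments on $[0,u]$ and nondecreasing step paths starting at zero, then
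$$P\big(V(s)\le s\text{ for all }s\le u\mid V(u)\big)=(1-V(u)/u)^+ .$$
Apply it to the time reversal of $(c-1)X$, with $u=m+(c-1)j$. Writing $y=p(1-p)^{c-1}$, we obtain
$$P(Y(m,p)=j)=\frac mu\binom{u+j-1}j(1-p)^my^j. \tag{14}$$
Dividing by $m$ and letting $m\downarrow0$ shows that jumps of size $j\ge1$ have rate $\kappa_jy^j$, where $\kappa_j>0$ does not depend on $p$.

*Step 2: comparison with identical groups.* Jumps of size at least $i$ have rate
$$\Lambda_i(p)=-\log(1-p)-\sum_{1\le j<i}\kappa_jy^j,$$
so
$$(1-p)\Lambda_i'(p)=1-\frac{1-cp}p\sum_{1\le j<i}j\kappa_jy^j. \tag{15}$$
For $p<1/c$, the process $u-(c-1)X(u)$ has positive drift. Hence $Y$ is finite and $\sum_j\kappa_jy^j=-\log(1-p)$. Differentiating this identity turns the right side of (15) into
$$\frac{\sum_{j\ge i}j\kappa_jy^j}{\sum_{j\ge1}j\kappa_jy^j}.$$
This ratio lies in $[0,1]$ and is nondecreasing in $y$, while $y$ increases on $[0,1/c]$. For $p\ge1/c$, the right side of (15) is at least one, with equality at $1/c$.

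Consequently, $\Lambda_i'(p)-\Lambda_i'(\beta)$ is nonpositive for $p\le\beta$ and nonnegative for $p\ge\beta$. Thus $\Lambda_i$ lies above its tangent at $\beta$, and
$$\sum_k\pi_k\Lambda_i(p_k)\ge\Lambda_i(\beta)\quad\text{for all }i.$$
Ordering the tails of the jump rates orders compound Poisson variables stochastically. Therefore $P(Z\le R)\le P(Y(A,\beta)\le R)$.

*Step 3: comparison with uniform sampling.* Let $T_j$ be the time of the $j$th hit in Bernoulli($\beta$) trials, and define
$$\mathcal E=\{T_{j+1}>A+cj\text{ for some }0\le j\le R\}.$$
The condition for index $j$ is equivalent to $X(\lfloor A+(c-1)j\rfloor)\le j$. Hence
$$\{Y(A,\beta)\le R\}\subseteq\mathcal E\subseteq\{Y(A-1,\beta)\le R\}.$$
First take $\beta=1/c$, where $y$ is maximal. Compare (14) with its value at $p=\alpha_0$, sum over $j\le R$, and use (13):
$$P_\beta(\mathcal E)\le\Big(\frac\beta{\alpha_0}\Big)^R\Big(\frac{1-\beta}{1-\alpha_0}\Big)^{M-R-1}\le B_{N'}(\beta).$$
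For general $\beta$, the numbers $\theta_n=P_\beta(\mathcal E\mid T_r=n)$ do not depend on $\beta$, and
$$\frac{B_{N'}(\beta)-P_\beta(\mathcal E)}{\beta^r(1-\beta)^{N'-r}}=\sum_{n\ge r}\binom{n-1}R(1-\beta)^{n-N'}\big(1\{n>N'\}-\theta_n\big).$$
Every summand is nonincreasing in $\beta$. The sum is nonnegative at $1/c$, and hence at every smaller $\beta$. This proves (b). □

**Proof of Theorem 5.** In the performance estimates, statements hold with probability tending to one as $N\to\infty$. The symbols $O$ and $o$ then refer to $\alpha\to0$, uniformly over safe sequences.

(a) Theorem 3 and Pinsker's inequality give $\hat w=\pi+O(\sqrt\alpha)$. By (12), $\bar F(Q)=\alpha(1+O(\sqrt\alpha))$. Regularity then gives $\pi_kF_k(Q)/\bar F(Q)=\rho_k+o(1)$ and $\hat\sigma=\rho+o(1)$. Summing (12) yields
$$G=1+\sum_k\frac{(\hat w_k-\pi_k)(\rho_k-\pi_k)}{\pi_k}+o(\sqrt\alpha). \tag{16}$$
Theorem 3 and a Taylor expansion give
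$$\sum_k\frac{(\hat w_k-\pi_k)^2}{\pi_k}\le2\alpha D(\rho\|\pi)+o(\alpha).$$
The Cauchy–Schwarz inequality proves (a).

(b) Only small $\alpha$ matters; for other values use uniform sampling. Fix $\eta>0$. In this proof put $\delta=\alpha^{1/3}$, $M=N-2K$ and $\alpha_0=R/M$. With probability $1/N$, sample uniformly. Otherwise proceed as follows.

1. Put $w^{(1)}=(1-\delta)\pi$ and sample $\lceil Mw_k^{(1)}\rceil$ solutions from group $k$. Let $\tilde\sigma$ be the group shares of the $R$ best.
2. Choose the largest $\gamma\in[0,\delta/2]$ for which $w=(1-\gamma)\pi+\gamma\tilde\sigma$ satisfies $D(w\|\pi)\le\alpha_0(D(\tilde\sigma\|\pi)-\eta)^+$.
3. Put $w^{(2)}=w-w^{(1)}$ and sample $\lceil Mw_k^{(2)}\rceil$ more solutions from group $k$. Spend the remainder uniformly.

Note that $\delta\pi_k/2\le w_k^{(2)}\le\delta$.

*Step 1: the failure exponent.* Let $\beta\ge\alpha_0$. As before, we may assume $0<p_k<1$. Let $Ms_k^{(i)}$ count the hits of group $k$ in sampling stage $i$. Put $s=s^{(1)}+s^{(2)}$ and $a=\sum_ks_k$. On $\{Q>t\}$ we have $a\le\alpha_0$ and $s^{(1)}\le\alpha_0\tilde\sigma$.

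For real $m>0$ and an integer $j\le m/2$,
$$P(\mathrm{Bin}(\lceil m\rceil,p)=j)\le2e^{-m\,\mathrm{kl}(j/m,p)},$$
because the derivative of $mh(j/m)$ in $m$ is at most $\log2$. For small $\alpha$, each of the polynomially many failing outcomes $(\tilde\sigma,s^{(1)},s^{(2)})$ therefore has probability at most $4^Ke^{-MJ}$, where
$$J=\sum_{i,k}w_k^{(i)}\mathrm{kl}\big(s_k^{(i)}/w_k^{(i)},p_k\big).$$
We claim that $J\ge\mathrm{kl}(\alpha_0,\beta)$ whenever $\alpha_0\in[\alpha/2,2\alpha]$ and $\alpha$ is small enough in terms of $\eta$ and $\pi$.

With $q_k=s_k/w_k$, write $J=J_0+\sum_kw_k\mathrm{kl}(q_k,p_k)$, where $J_0\ge0$ is the expression $J$ with $q$ in place of $p$. The chain rule and the bound $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ give
$$J_0\ge\sum_ks_k\,\mathrm{kl}\Big(\frac{s_k^{(2)}}{s_k},\frac{w_k^{(2)}}{w_k}\Big)\ge\sum_ks_k^{(2)}\log\frac{w_k}{\delta}-a\log2. \tag{17}$$
If $\sum_kw_kp_k\ge\beta$, the claim follows by convexity. Otherwise $w\ne\pi$ and $\sum_k\tilde\sigma_kp_k<\beta$.

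Suppose that the claim fails along a sequence with $\alpha\to0$. Write $s=a\sigma$ and $w-s=(1-a)v$. By (6),
$$
\begin{aligned}
&J_0+[\mathrm{kl}(a,\beta)-\mathrm{kl}(\alpha_0,\beta)]+aD(\sigma\|\sigma^p)+(1-a)D(v\|v^p)\\
&\qquad<D(w\|\pi)\le\alpha_0\big(D(\tilde\sigma\|\pi)-\eta\big).
\end{aligned}\tag{18}
$$
The four terms on the left are nonnegative, so each is $O(\alpha)$. By (17), $s^{(2)}=o(\alpha)$. Pass to a subsequence on which $a/\alpha_0$, $\tilde\sigma$ and $\sigma^p$ converge.

If $a/\alpha_0\to1$, then $s^{(1)}\le\alpha_0\tilde\sigma$ forces $\sigma-\tilde\sigma\to0$. The inequality $\sum_k\tilde\sigma_k\sigma_k^p/\pi_k\le1$ passes to the limit. Lower semicontinuity and the argument of (7) give $\liminf D(\sigma\|\sigma^p)\ge\lim D(\tilde\sigma\|\pi)$. This contradicts (18).

If $\lim a/\alpha_0<1$, write the bracket in (18) as
$$\mathrm{kl}(a,\alpha_0)+(\alpha_0-a)\log\frac{\beta(1-\alpha_0)}{\alpha_0(1-\beta)}.$$
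It is at least a positive constant times $\alpha$. Since it is also $O(\alpha)$, we have $\beta=O(\alpha)$. Now $v=w+O(\alpha)$, $v^p=\pi+O(\alpha)$ and $w=\pi+O(\sqrt\alpha)$. Hence $(1-a)D(v\|v^p)=D(w\|\pi)+O(\alpha^{3/2})$, again contradicting (18). The claim follows.

The uniform branch satisfies the Chernoff bound. Thus, for a constant $d$ depending only on $K$ and all large $N$,
$$P(Q>t)\le N^de^{-M\mathrm{kl}(\alpha_0,\beta)}\quad\text{whenever }\beta\ge\alpha_0. \tag{19}$$

*Step 2: safety.* Fix $0<\epsilon<1-\alpha$ and $\beta_0\in(\alpha,\alpha/(1-\epsilon))$. Let $n=\lfloor(1-\epsilon)N\rfloor$.

For $\beta\ge\beta_0$ and $N'=M-\lceil C\log N\rceil\ge n$, inequality (11) gives
$$B_n(\beta)\ge B_{N'}(\beta)\ge\frac1{M+1}\Big(\frac{1-R/N'}{1-\beta_0}\Big)^{M-N'}e^{-M\mathrm{kl}(\alpha_0,\beta)}.$$
For a large constant $C$, this is at least the bound in (19).

For $0<\beta\le\beta_0$, the uniform branch gives $P(Q\le t)\ge P_\beta(T_r\le N)/N$. By the monotone likelihood ratio of $T_r$, the probability $P_\beta(T_r\le n\mid T_r\le N)$ is nondecreasing in $\beta$. At $\beta_0$ it is exponentially small in $N$. Hence $P(Q\le t)\ge P_\beta(T_r\le n)$ for large $N$, uniformly in this range. Since $\epsilon$ is arbitrary, the sequence is safe.

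*Step 3: performance.* Let $\eta=\eta(\alpha)$ tend to zero slowly enough that Step 1 applies. This choice does not depend on the instance. On a regular instance, the Glivenko–Cantelli theorem gives $\tilde\sigma=\rho+o(1)$.

If $\rho=\pi$, (16) gives $G=1+o(\sqrt\alpha)$, as required. Otherwise the cap $\delta/2$ is inactive for small $\alpha$, and the choice of $\gamma$ gives
$$\gamma^2\chi^2/2=\alpha D(\rho\|\pi)+o(\alpha).$$
By (16), $G=1+\gamma\chi^2+o(\sqrt\alpha)=1+\Gamma\sqrt\alpha+o(\sqrt\alpha)$. □
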